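# Refutation with Doctored Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract** A refutation contract pays the tester for producing evidence against an expert's theory. We ask whether such contracts screen informed and uninformed experts, with bounded penalties and a uniform margin, when the tester may omit or invent observations and only an upper bound on her discretion is known. If theories are unrestricted and she files one exhibit, screening is nearly perfect on one side of an explicit frontier, and no margin is attainable on the other. With $n$ outcomes and no invention, the critical share of omitted observations is $1-1/n$. If theories are the mixtures of a family of ergodic processes, refutation withstands a small amount of omission and invention if and only if the family is not totally bounded in an edit distance. It withstands no doctoring for exchangeable theories, but a great deal for mixtures of Markov chains. When observations can only be omitted, a right of rebuttal restores screening for unrestricted and exchangeable theories, and for deterministic theories verification can succeed where refutation fails.

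---

Wojciech Olszewski and Alvaro Sandroni (2011), henceforth OS, give an economic argument for preferring refutation to verification. A tester, Alice, hires an expert, Bob, who may or may not know the process that generates the data. When theories are unrestricted, or must be exchangeable, a contract that rewards favorable evidence cannot separate the two types of Bob. A contract that punishes unfavorable evidence can. Moreover, whenever any contract separates them, some refutation contract does.

This argument takes the data to be a complete public record. Yet a refutation contract gives Alice a stake in that record. She is paid when the theory fails, and she is the natural party to bring the evidence. A court may see the swans she exhibits without knowing how many she inspected, or whether she painted some. How much doctoring can refutation withstand?

We let Alice inspect up to $\gamma$ observations for each one she exhibits, and require a share $\rho$ of her exhibit to be genuine. These numbers only bound her discretion. A contract must therefore attract an informed Bob even if she uses all of it, and deter an uninformed Bob even if she is honest. We measure its success by the *margin* between the payoffs that the two types can guarantee. With penalties of at most one, the margin is at most one.

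Our first result concerns unrestricted theories and a single exhibit. A piecewise linear frontier divides the pairs $(\gamma,\rho)$. On one side, margins arbitrarily close to one are attainable. On the other, no refutation contract has a positive margin. With two outcomes, refutation withstands the omission of any share of the data below one half, or the alteration of any share below one third.

Our second result covers every class that consists of the mixtures of a Borel family of ergodic processes. Either margins close to one survive all sufficiently small doctoring, or any ability to invent data eliminates the margin. An edit distance between processes determines which case obtains. OS discuss exchangeable theories and mixtures of Markov chains side by side, but these classes fall on opposite sides. For exchangeable theories, the advantage of refutation disappears as soon as Alice may omit an arbitrarily small share of the data.

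Finally, refutation contracts are no longer without loss of generality. When data can only be omitted, a contract in which Alice accuses and Bob rebuts screens unrestricted and exchangeable theories for every $\gamma$. For deterministic theories and large $\gamma$, the asymmetry found by OS is reversed.

### Related literature

Foster and Vohra (1998), Sandroni (2003) and Shmaya (2008) show that an ignorant forecaster can pass large classes of tests. Dekel and Feinberg (2006) and Olszewski and Sandroni (2009) construct tests that he cannot pass. Al-Najjar et al. (2010), Sandroni and Shmaya (2014) and Pomatto (2021) study restricted classes of theories. These tests are all applied to the true data. The closest results to ours are Propositions 4–6 of OS, which concern the case $\gamma=\rho=1$. (We follow the numbering of their December 2009 version.) Evidence supplied by interested parties is the subject of Milgrom and Roberts (1986), Shin (1998) and Bull and Watson (2004), and the benefit of hearing both sides is a familiar theme there.

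The frontier itself comes from coding theory. In other coordinates, it bounds the region in which list decoding from insertions and deletions is possible, as determined by Guruswami, Haeupler and Shahrasbi (2020, Theorem 1.3) using the words of Bukh and Ma (2014). We adapt their variance-increment argument to the typical words of Markov chains, and our templates follow the attack behind their upper bound. Their theorem concerns one word length at a time, whereas screening depends on infinitely many lengths at once. What we add is the passage to contracts, in particular the proof that beyond the frontier the margin falls all the way to zero.

Our distance between processes is a variant of the $\bar f$ distance of Feldman (1976) and Katok (1977). The idea of passing between close typical words and close processes is due to Ornstein, Rudolph and Weiss (1982). We prove the statements that we need.

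### Motivating Idea: Hidden Swans

The simple refutation contract of OS assigns a date $m(f)$ to each theory $f$, and punishes Bob if the first black swan appears after that date. An informed Bob has little to fear if $m(f)$ is large enough. An uninformed Bob cannot exclude an even later first black swan.

Now suppose Bob knows that black swans appear exactly in periods $2,4,8,\ldots$. Alice hides the first several, and exhibits a long run of white swans followed by a black one. She omits an arbitrarily small share of the data, and Bob is punished whatever $m(f)$ is.

If she may omit half of the data, no redesign helps. From a path on which the colors alternate she can extract any exhibit at all. An expert who accepts the contract knowing that the colors alternate has therefore accepted its largest penalty, and an ignorant expert can safely copy his theory. We will see that below one half, a redesign is always possible.

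## I. Basic Definitions

The set of outcomes, or colors, is $S=\{1,\ldots,n\}$, with $n\ge2$. A path is an element $s$ of $\Omega=S^{\mathbb N}$, and $s_t$ denotes its first $t$ outcomes. A theory $f$ maps finite histories to distributions of the next outcome, and induces a process $P_f\in\Delta(\Omega)$. A nonempty set $\Theta\subseteq\Delta(\Omega)$ contains the possible processes, and $\mathcal A=\{f:P_f\in\Theta\}$ is the set of allowed theories. Theories are *unrestricted* if $\Theta=\Delta(\Omega)$.

A *word* is a nonempty finite sequence of outcomes. Let $\operatorname{lcs}(w,v)$ be the length of a longest common subsequence of $w$ and $v$. Subsequences need not be contiguous.

**Definition 1.** *Let $\gamma\ge1$ and $0<\rho\le1$. A word $w$ of length $m$ is available at $s$ under discretion $(\gamma,\rho)$ if*
$$\operatorname{lcs}\big(w,s_{\lfloor\gamma m\rfloor}\big)\ge\lfloor\rho m\rfloor .\tag{1}$$
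*The set of these words is $A_{\gamma,\rho}(s)$.*

If $\rho=1$, Alice can only omit observations. If also $\gamma=1$, she can exhibit only true histories, and we call her *honest*.

A *refutation contract* consists of a bounded fee $u(f)$ and penalties $d(f,w)\in[0,1]$, all Borel in $f$. Bob announces his theory before any data are seen. Alice then looks for the most damaging exhibit, so his payoff is
$$U_{\gamma,\rho}(f,s)=u(f)-\sup_{w\in A_{\gamma,\rho}(s)}d(f,w).\tag{2}$$
When Alice is honest and $d(f,s_t)$ is the penalty accumulated by period $t$, these are the refutation contracts of OS, up to the unit of payment.

As in OS, an informed Bob announces the true process. An uninformed Bob draws his theory from some $\zeta\in\Delta(\mathcal A)$ and considers the worst process. Their guarantees are, respectively,
$$W_{\gamma,\rho}=\inf_{f\in\mathcal A}E^{P_f}U_{\gamma,\rho}(f,s),\qquad V_{\gamma,\rho}=\sup_\zeta\inf_{P\in\Theta}E^PE^\zeta U_{\gamma,\rho}(f,s).\tag{3}$$
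Both weakly fall as discretion grows.

**Definition 2.** *The margin of a contract at $(\gamma,\rho)$ is $W_{\gamma,\rho}-V_{1,1}$. The supremum of the margin over refutation contracts is $M(\gamma,\rho)$.*

Clearly $0\le M\le1$. If the margin is positive, adding a suitable constant to the fee yields a contract that the informed expert accepts and the uninformed expert rejects, at every level of discretion up to $(\gamma,\rho)$. If $M=0$, no contract does this while guaranteeing informed experts some fixed $c>0$, such as the cost of becoming informed. The statement $M=0$ does not exclude contracts under which the surplus of informed experts comes arbitrarily close to zero.

The simple refutation contract of OS gives $M(1,1)=1$ for both unrestricted and exchangeable theories.

## II. Refutation of Unrestricted Theories

Define
$$\varphi(\gamma)=\min_{i=0,\ldots,n-1}\frac{\gamma+i(i+1)/n}{2i+1}.\tag{4}$$
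On $[0,n]$, this is the broken line through the points $(i^2/n,\,i/n)$, $i=0,\ldots,n$.

**Proposition 1.** *Assume that theories are unrestricted.*

*(a) If $\rho>\varphi(\gamma)$, then $M(\gamma,\rho)=1$.*

*(b) If $\rho<\varphi(\gamma)$, or if $\gamma\ge n$, then $M(\gamma,\rho)=0$.*

*In particular, $M(\gamma,1)$ equals one for $\gamma<n$ and zero for $\gamma\ge n$.*

For $n=2$ the frontier is $\rho=(\gamma+1)/3$. The proposition leaves open only the points on the frontier with $\gamma<n$.

### A. *Intuition underlying Proposition 1*

A path that cycles through the $i$ most frequent colors of an exhibit can supply a share $i/n$ of its entries, at a cost of $i$ observations each. This accounts for the corners of the frontier.

For (a), consider processes $Q_1,Q_2,\ldots$ that change color more and more slowly. Above the frontier, a path can pass for $Q_k$ only if its own color frequencies fluctuate at the time scale of $Q_k$. A path has a limited amount of variance to distribute among time scales. So, at any given length, it can pass for only boundedly many $Q_k$. The contract punishes exhibits of suitably chosen lengths that look like $Q_k$, for all $k$ beyond a threshold that depends on the theory. The index $k$ thus takes over the role of the date of the first black swan.

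For (b), take any process and occasionally overwrite a long stretch of its path with a cyclic pattern. Under the new process, Alice can almost surely produce some member of any infinite set of exhibits. An expert who knows this process therefore already pays every penalty that persists among arbitrarily long exhibits. What remains of the contract is continuous in the path, and the minimax argument that defeats verification applies to it.

### B. *Running Records*

A stricter procedure requires Alice to respect her limits at every stage. In the *running record* format, she may use a word only if all its initial segments are available. The contracts of OS can then be applied, period by period, to the record that she keeps. Let $M^{r}$ be the resulting supremum of the margin.

**Proposition 2.** *Assume that theories are unrestricted. Then $M^r(\gamma,\rho)=1$ if $\gamma<n\rho$, and $M^r(\gamma,\rho)=0$ otherwise.*

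Running records therefore help against invention, but do not move the threshold for omission. With two colors and $\gamma=1$, they raise the critical share of altered entries from one third to one half.

## III. Refutation of Structured Theories

Let $\mathcal E$ be a nonempty Borel family of stationary ergodic processes, and let $\Theta$ consist of all their mixtures. By de Finetti's theorem, the family of i.i.d. processes yields the exchangeable theories.

To compare two processes, we write one above the other and allow blanks. Consider a stationary process whose symbols are pairs $(c,c)$, $(c,*)$ and $(*,c)$, with $c\in S$. We call the first coordinates its upper row and the second coordinates its lower row.

**Definition 3.** *Such a process is an alignment of $P$ and $Q$ if, conditional on starting with a color, its upper row with blanks deleted has law $P$, and likewise its lower row has law $Q$. Both conditioning events must have positive probability. Its cost is the probability that the first symbol contains a blank. The distance $e(P,Q)$ is the infimum of the costs of alignments.*

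The family $\mathcal E$ is *totally bounded* if, for each $\delta>0$, it has a finite subset such that every member of $\mathcal E$ is at distance less than $\delta$ from that subset.

**Proposition 3.** *Let $\Theta$ consist of the mixtures of $\mathcal E$.*

*(a) If $\mathcal E$ is totally bounded, then $M(\gamma,\rho)=0$ whenever $\rho<1$.*

*(b) Otherwise, there is $\delta>0$ such that $M(\gamma,\rho)=1$ whenever $(\gamma-1)+2(1-\rho)<\delta$.*

For the two leading classes we can say more.

**Proposition 4.** *(a) For exchangeable theories, $M(\gamma,\rho)=0$ whenever $(\gamma,\rho)\ne(1,1)$.*

*(b) For mixtures of stationary ergodic Markov chains on $S$, $M(\gamma,\rho)=1$ if $\rho>\varphi(\gamma)$, and $M(\gamma,\rho)=0$ if $\gamma\ge n$.*

Both propositions also hold for running records.

### A. *Intuition underlying Propositions 3 and 4*

If $P$ is close to $Q$, a slight doctoring of data from $P$ reproduces honest data from $Q$. A contract that protects Bob against doctoring under $P$ must then protect him against the truth under $Q$. When finitely many processes approximate the whole family, the ignorant expert need only hedge against those, and he can do so by the finite minimax theorem.

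Coins with nearby biases are close in this sense. Markov chains with nearby transition probabilities need not be. A chain that changes color once in a thousand periods is far from one that does so once in a million.

### B. *Known Discretion*

The negative results do not depend on the possibility that Alice is entirely honest. The proofs of Propositions 1(b) and 3(a) give $V_{\gamma,\rho_0}\ge W_{\gamma,\rho}$ for every $\rho_0\in(\rho,1]$. The proof of Proposition 4(a) gives $V_{\gamma_0,1}\ge W_{\gamma,1}$ for every $\gamma_0\in[1,\gamma)$. So a slight uncertainty about her discretion suffices. In Proposition 4(a), some uncertainty is also necessary.

**Proposition 5.** *Assume that theories are exchangeable and $1\le\gamma<n$. For every $\varepsilon>0$, some refutation contract satisfies $W_{\gamma,1}-V_{\gamma,1}\ge1-\varepsilon$.*

This contract asks for exhibits so extreme that Alice needs almost all of her discretion to produce them. None is left for impersonating a neighboring process. The contract thus relies on her selecting the data as aggressively as she can.

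## IV. Verification and Rebuttal

Now let Bob also file an exhibit $w$, for a reward $r(f,w)\in[0,1]$. In such a *two-sided contract*, the supremum of his available rewards is added to (2). A *verification contract* has $d=0$. In computing the margin, we give the discretion to Alice alone when Bob is informed, and to Bob alone when he is uninformed.

Discretion can only help Bob under a verification contract. By Proposition 3 of OS, these contracts therefore have no positive margin when $\Theta$ is closed and convex. Nevertheless, rewards now accomplish something that penalties cannot.

**Proposition 6.** *Let $\rho=1$.*

*(a) If $\Theta$ contains all i.i.d. processes, then for every $\gamma\ge1$ and $\varepsilon>0$ some two-sided contract has margin at least $1-\varepsilon$.*

*(b) If $\Theta$ is the set of deterministic processes and $\gamma\ge n$, then no refutation contract has a positive margin, while some verification contract has margin at least $1-1/n$.*

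To prove (a), call color 1 white. Let $m(f)\ge1$ be the least date such that, under $P_f$, the probability that a first nonwhite outcome occurs after $m(f)$ is at most $\varepsilon$. The fee is zero. Bob pays one if Alice exhibits any word with a nonwhite entry. He receives one if he exhibits such a word of length $m(f)$.

An informed Bob loses only when the first nonwhite outcome occurs after $m(f)$, so he expects at least $-\varepsilon$. An uninformed Bob gets $-1$ if it occurs after $\gamma m(f)$, and zero otherwise. Under an i.i.d. process that gives white probability $p<1$, he expects $-E^\zeta p^{\lfloor\gamma m(f)\rfloor}$, which tends to $-1$ as $p\to1$.

The first claim in (b) follows from Lemma A3 in the appendix. For the second, set the fee to zero and pay Bob one for exhibiting the one-letter word that his theory predicts for period 1. An informed Bob always collects. For any $\zeta$, some color is predicted with probability at most $1/n$. On the constant path of that color, the uninformed Bob expects at most $1/n$.

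The contract in (a) is the simple refutation contract with the burden of proof divided. Alice must show that a black swan exists, and Bob must show that one came early. Together with Propositions 1 and 4, it shows that the reduction to refutation contracts in Proposition 6 of OS does not extend to doctored evidence.

## V. Conclusion

A black swan can be exhibited, but the absence of earlier black swans cannot. The simple refutation contract uses both facts, and so depends on a complete record. For unrestricted theories and for mixtures of Markov chains, other refutation contracts dispense with that record, as long as the tester must show more than a share $1/n$ of what she saw and invents nothing. For exchangeable theories, no refutation contract retains a margin once her ability to omit data is uncertain. In either case, omission can be overcome by letting the expert answer with evidence of his own.

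## APPENDIX

### A. *Three Lemmas*

The first lemma abstracts the simple refutation contract of OS. Let $W$ and $V$ be computed with availability rules $A$ and $A'$, respectively, each of a kind defined above.

**Lemma A1.** *For $k,j\ge1$, let $Q_k\in\Theta$ and let $C_{k,j}$ be a finite set of words. Let $G_{k,j}$ and $G'_{k,j}$ be the events that $C_{k,j}$ meets $A(s)$ and $A'(s)$, respectively. Assume that:*

*(i) $\lim_j Q_k(G'_{k,j})=1$ for each $k$;*

*(ii) for some $L<\infty$, $\limsup_j\sum_{k\le K}P(G_{k,j})\le L$ for all $K$ and all $P\in\Theta$.*

*Then for every $\varepsilon>0$ some refutation contract has $W-V\ge1-\varepsilon$.*

*Proof:* Choose $j_k$ such that $Q_k(G'_{k,j})\ge1-1/k$ for $j\ge j_k$, and put $a_k(f)=\inf_{j\ge j_k}P_f(G_{k,j})$. By (ii), $\sum_ka_k(f)\le L$. Let $j(k,f)$ be the least $j\ge j_k$ with $P_f(G_{k,j})<a_k(f)+2^{-k}$. Let $K(f)$ be the least $K$ with
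$$\sum_{k\ge K}P_f(G_{k,j(k,f)})\le\varepsilon .$$
These choices are Borel in $f$, since each $G_{k,j}$ depends on finitely many outcomes.

Set $u=0$. Let $d(f,\cdot)$ be one on $\bigcup_{k\ge K(f)}C_{k,j(k,f)}$ and zero elsewhere. Then $W\ge-\varepsilon$. For any $\zeta$, the uninformed expert's expected payoff under $Q_k$ is at most $-(1-1/k)\,\zeta\{K(f)\le k\}$, which tends to $-1$. ∎

The second lemma is a special case of Fan's (1953) minimax theorem.

**Lemma A2.** *Let $(\psi_f)$ be a family of continuous functions on a compact metric space $Z$. Suppose that for each $\nu\in\Delta(Z)$ there is $f$ with $\int\psi_f\,d\nu\ge c$. Then for each $\eta>0$ there is a finitely supported $\zeta$ with $E^\zeta\psi_f\ge c-\eta$ on $Z$.*

**Lemma A3.** *Suppose that $\gamma\ge n\rho$, and that some $P\in\Theta$ is concentrated on the path $12\ldots n12\ldots n\ldots$ and its shifts. Then every refutation contract satisfies $V_{\gamma,\rho}\ge W_{\gamma,\rho}$, in either format.*

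*Proof:* On these paths, the first $\lfloor\rho m\rfloor$ letters of any word of length $m$ form a subsequence of the first $n\lfloor\rho m\rfloor\le\lfloor\gamma m\rfloor$ outcomes. So all words are available. If $P_f=P$, then $W_{\gamma,\rho}\le u(f)-\sup_wd(f,w)$. Announcing $f$ secures the right-hand side on every path. ∎

### B. *Proof of Proposition 1(a)*

Let $i$ attain the minimum in (4). Put $b=2i+1$ and $\kappa=\rho-\varphi(\gamma)>0$. Fix integers $g,h\ge2$ such that
$$(2+\gamma)2^{-g}\le\kappa/4,\qquad 2\sqrt n\,2^{-h/2}<\kappa/4 .$$

Given $k\ge1$, let $R=2^{k+h}$. Cut a word whose length $m$ is a multiple of $R$ into *pieces* of length $R$, and cut each piece into maximal *runs* of one color. Write $N_c$ for the number of occurrences of $c$ in a piece. Call the word *$k$-regular* if it has at most $m/2^k$ runs and
$$\sum_{\text{pieces}}\sum_c|N_c-R/n|\le\kappa m/4.\tag{A1}$$

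**Step 1:** *Let $m\ge4/\kappa$. At any path, a $k$-regular word of length $m$ is available for at most $L=g+16\gamma^2(h+2g)/\kappa^2$ values of $k$.*

Let $T=\lfloor\gamma m\rfloor$. For $t\le T$, let $X_t\in\mathbb R^n$ be the unit vector of the outcome in period $t$. Obtain $X^a$ from $X=(X_t)_{t\le T}$ by averaging over consecutive blocks of $2^a$ periods, the last of which may be shorter. These are nested orthogonal projections of $X$. Their increments are therefore orthogonal, and
$$\sum_{a\ge0}\|X^a-X^{a+1}\|^2\le\|X\|^2\le\gamma m.\tag{A2}$$

Suppose that $k\ge g$ and that a $k$-regular word $w$ is available. Put $X'=X^{k-g}$ and $Y=X^{k+h+g}$. A longest common subsequence divides $\{1,\ldots,T\}$ into consecutive, possibly empty, intervals $J_x$, one for each run $x$ of $w$, such that the matched letters of $x$ are matched within $J_x$. If $c(x)$ is the color of $x$, then
$$\rho m-1\le\sum_x\min\Big\{|x|,\ \sum_{t\in J_x}X_t[c(x)]\Big\}.\tag{A3}$$

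Replacing $X$ by $X'$ affects each inner sum only through its two end blocks. So the right-hand side changes by at most $2\cdot2^{k-g}\cdot m/2^k=2m2^{-g}$. Replacing $X'$ by $Y$ changes it by at most $\sqrt{\gamma m}\,\|X'-Y\|$, by the Cauchy–Schwarz inequality. We now bound the expression with $Y$ in place of $X$.

The intervals belonging to one piece form an interval $J$. At most $T/2^{k+h+g}$ pieces have an interval that meets more than one block of $Y$. Each contributes at most $R$, for a total of at most $\gamma m2^{-g}$.

For any other piece, $Y$ equals a fixed probability vector $p$ on $J$. Put $y_c=\max\{0,1-1/(bp_c)\}$, with $y_c=0$ if $p_c=0$. For all $z,l\ge0$,
$$\min\{z,p_cl\}\le y_cz+l/b .$$
This is immediate if $y_c=0$. Otherwise the right-hand side equals $y_cz+(1-y_c)p_cl$. If exactly $q$ of the $y_c$ are positive, the corresponding numbers $1/p_c$ sum to at least $q^2$. Hence
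$$\sum_cy_c\le q(b-q)/b\le i(i+1)/b .$$
The piece therefore contributes at most
$$\frac{R\,i(i+1)}{nb}+\sum_c|N_c-R/n|+\frac{|J|}{b}.$$
By (A1), these contributions sum to at most $\varphi(\gamma)m+\kappa m/4$.

Collecting the terms in (A3) gives
$$\rho m-1\le(\rho-\kappa/2)m+\sqrt{\gamma m}\,\|X'-Y\| .$$
So $\|X'-Y\|^2\ge\kappa^2m/(16\gamma)$. This quantity is a sum of $h+2g$ consecutive terms of (A2), and each term is used by at most $h+2g$ values of $k$. Step 1 follows.

**Step 2:** Let $Q_k$ be the stationary Markov chain that redraws its color uniformly with probability $2^{-k-1}$, and otherwise repeats it. The indicators of a given color at dates $t$ and $t'$ have covariance at most $n^{-1}(1-2^{-k-1})^{|t-t'|}$. Hence $\operatorname{Var}N_c\le R\,2^{k+2}/n$, and
$$E\sum_c|N_c-R/n|\le2\sqrt n\,2^{-h/2}R<\kappa R/4 .$$
The expected number of runs in a piece is at most $1+R2^{-k-1}<R2^{-k}$. The chain is irreducible and aperiodic, so its sequence of pieces is ergodic. Therefore $s_{2^j}$ is $k$-regular with $Q_k$-probability tending to one as $j\to\infty$.

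Apply Lemma A1 with $A=A_{\gamma,\rho}$ and $A'=A_{1,1}$, taking for $C_{k,j}$ the $k$-regular words of length $2^j$. Step 2 gives (i), and Step 1 gives (ii). ∎

### C. *Proof of Proposition 1(b)*

Lemma A3 covers $\gamma\ge n$. So assume $\gamma<n$ and $\rho<\varphi(\gamma)<1$. Fix a contract and $\rho_0\in(\rho,1]$. We show that $V_{\gamma,\rho_0}\ge W_{\gamma,\rho}$. This suffices because $V_{1,1}\ge V_{\gamma,\rho_0}$.

**Step 1: Templates.** Choose $\gamma'\in(1/n,\gamma)$ with $\rho'=\varphi(\gamma')>\rho$. For some $1\le i<n$ and $\theta\in[0,1]$,
$$\gamma'=\frac{\theta i^2+(1-\theta)(i+1)^2}{n},\qquad\rho'=\frac{\theta i+(1-\theta)(i+1)}{n}.$$
Given an integer $m$, put
$$a=\big\lfloor\lfloor\theta m\rfloor\, i/n\big\rfloor,\qquad a'=\big\lfloor\lfloor(1-\theta)m\rfloor(i+1)/n\big\rfloor .$$
An *$m$-template* cycles $a$ times through a set $B$ of $i$ colors, and then $a'$ times through a set $B'$ of $i+1$ colors, each set in increasing order. There are at most $4^n$ templates, and each has length at most $\gamma'm$.

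Let $w$ have length at least $m$. Take for $B$ the $i$ most frequent colors among its first $\lfloor\theta m\rfloor$ letters. Take for $B'$ the $i+1$ most frequent among its next $\lfloor(1-\theta)m\rfloor$ letters. Each cycle can match one letter, so this template and $w$ have a common subsequence of length $a+a'\ge\rho'm-4$.

Fix $\beta\in(1,\rho'/\rho)$ and put $m_j=\lceil\beta^j\rceil$. Choose $j_0$ such that $m_j<m_{j+1}$ and $\rho'm_j-4\ge\rho m_{j+1}$ for $j\ge j_0$. Let the *window* $I_j$ consist of the last $\lfloor\gamma'm_j\rfloor$ periods in $\{1,\ldots,\lfloor\gamma m_j\rfloor\}$. Then
$$I_j\subseteq\big((\gamma-\gamma')m_j,\ \gamma m_j\big].\tag{A4}$$
If $m_j\le|w|<m_{j+1}$, there is thus an $m_j$-template whose presence in $I_j$ makes $w$ available under $(\gamma,\rho)$.

**Step 2: Random overwriting.** Fix $\pi\in(0,1)$. Independently for each $j\ge j_0$, declare $j$ *active* with probability $\pi$ and draw an $m_j$-template uniformly. Given a path $s$, obtain $s'$ by writing the template of each active $j$ at the start of $I_j$. Where templates overlap, the larger $j$ prevails. Each period lies in finitely many windows, so $s'$ is well defined. For every fixed $s$, it has two properties.

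*(P1) There is a constant $H$, independent of $s$ and $\pi$, such that each $w\in A_{\gamma,\rho_0}(s)$ belongs to $A_{\gamma,\rho}(s')$ with probability at least $1-H\pi$.*

Let $m=|w|$ and $\sigma=\rho_0-\rho$. Since $m_j$ grows geometrically, the number of $j$ with
$$\sigma m/\gamma<m_j<\gamma m/(\gamma-\gamma')$$
is at most a constant $H$. Suppose that none of these is active. By (A4), every overwritten period up to $\gamma m$ is then at most $\sigma m$. So
$$\operatorname{lcs}\big(w,s'_{\lfloor\gamma m\rfloor}\big)\ge\lfloor\rho_0m\rfloor-\lfloor\sigma m\rfloor\ge\lfloor\rho m\rfloor .$$

*(P2) Given any sequence of words whose lengths tend to infinity, almost surely infinitely many of them belong to $A_{\gamma,\rho}(s')$.*

By (A4), there is $H'$ such that $I_j$ and $I_{j'}$ are disjoint whenever $j'>j+H'$. Let $m_j\le|w|<m_{j+1}$. Then $w$ is available at $s'$ if $j$ is active with a suitable template and $j+1,\ldots,j+H'$ are inactive. This event has probability at least $\pi4^{-n}(1-\pi)^{H'}$. Along a sufficiently sparse subsequence of the words, these events are independent. The second Borel–Cantelli lemma gives (P2).

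**Step 3: Minimax.** Define
$$\ell(f)=\lim_{N\to\infty}\sup_{|w|\ge N}d(f,w),\qquad\psi_f(s)=u(f)-\max\Big\{\ell(f),\ \sup_{w\in A_{\gamma,\rho_0}(s)}d(f,w)\Big\}.$$
Clearly $\psi_f\le U_{\gamma,\rho_0}(f,\cdot)$. For each $\eta>0$, only finitely many words have $d(f,w)>\ell(f)+\eta$. So $\psi_f$ is a uniform limit of functions of finitely many outcomes, and is continuous.

Take any $P\in\Delta(\Omega)$. Draw $s$ from $P$, overwrite it independently, and let $f$ be a theory such that $P_f$ is the law of $s'$. Apply (P2) to longer and longer words whose penalties tend to $\ell(f)$. It shows that the penalty at $s'$ under $(\gamma,\rho)$ is almost surely at least $\ell(f)$.

By (P1), conditional on $s$ and for each $w\in A_{\gamma,\rho_0}(s)$, this penalty is at least $\max\{\ell(f),d(f,w)\}$ with probability at least $1-H\pi$. Take the conditional expectation, then the supremum over $w$, and then integrate over $s$. Since penalties lie in $[0,1]$, we obtain
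$$W_{\gamma,\rho}\le E\,U_{\gamma,\rho}(f,s')\le E^P\psi_f+H\pi .$$
Lemma A2, with $Z=\Omega$, now gives $V_{\gamma,\rho_0}\ge W_{\gamma,\rho}-H\pi$. Let $\pi\to0$. ∎

### D. *Proof of Proposition 2*

Lemma A3 covers $\gamma\ge n\rho$. For $\gamma<n\rho$ we use the idea of a perfect hash family. Choose integers $0=m_0<m_1<\cdots$ such that
$$\lfloor\rho m_l\rfloor-m_{l-1}>\gamma m_l/n\quad\text{for all }l\ge1 .$$
Enumerate the $n$-element subsets of $\mathbb N$ as $F_1,F_2,\ldots$. Define paths $z^1,z^2,\ldots$ that are constant on each interval $(m_{l-1},m_l]$, in such a way that the $n$ paths indexed by $F_l$ have $n$ different colors there. Let $Q_k$ be the point mass at $z^k$, and let $C_{k,j}=\{z^k_{m_j}\}$. Condition (i) of Lemma A1 holds for an honest tester.

Suppose that Alice can use $z^k_{m_j}$ as a running record at $s$. Then $z^k_{m_l}$ is available for each $l\le j$. So the color of $z^k$ on $(m_{l-1},m_l]$ occurs more than $\gamma m_l/n$ times in $s_{\lfloor\gamma m_l\rfloor}$. This cannot be true of all $n$ colors.

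Given $K$, let $j$ be so large that $F_1,\ldots,F_j$ include all $n$-element subsets of $\{1,\ldots,K\}$. Then no path lies in $n$ of the events $G_{1,j},\ldots,G_{K,j}$. Condition (ii) holds with $L=n-1$. ∎

### E. *Proof of Proposition 3*

**Part (a).** Fix a contract and $\rho_0\in(\rho,1]$, and put $\alpha=(\rho_0-\rho)/\gamma<1$. Given $\delta\in(0,1)$, choose a finite $\mathcal E_0\subseteq\mathcal E$ such that each $Q\in\mathcal E$ has an alignment of cost at most $\delta$ with some $P\in\mathcal E_0$.

Fix such an alignment, with $P$ in the upper row. Let $s'$ and $s$ be its upper and lower rows with blanks deleted, completed by a fixed color if they are finite. Their laws are within $\delta$ of $P$ and $Q$, respectively, in total variation. By the maximal ergodic inequality, the following event has probability at least $1-\delta/\alpha$:
$$\text{for every }N,\text{ at most }\alpha N\text{ of the first }N\text{ symbols contain a blank.}\tag{A5}$$

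On this event, the symbols without blanks show that $\operatorname{lcs}(s_N,s'_N)\ge N-\lfloor\alpha N\rfloor$. For a word $w$ of length $m$, take $N=\lfloor\gamma m\rfloor$ to obtain
$$\operatorname{lcs}(w,s'_N)\ge\operatorname{lcs}(w,s_N)-\lfloor(\rho_0-\rho)m\rfloor .$$
Thus $A_{\gamma,\rho_0}(s)\subseteq A_{\gamma,\rho}(s')$. For every theory $f$, it follows that
$$E^QU_{\gamma,\rho_0}(f,\cdot)\ge E^PU_{\gamma,\rho}(f,\cdot)-2\delta-\delta/\alpha.\tag{A6}$$

All mixtures of $\mathcal E_0$ lie in $\Theta$. Lemma A2, with $Z=\mathcal E_0$ and $\psi_f(P)=E^PU_{\gamma,\rho}(f,\cdot)$, yields $\zeta$ with $E^\zeta\psi_f(P)\ge W_{\gamma,\rho}-\delta$ for all $P\in\mathcal E_0$. By (A6), under discretion $(\gamma,\rho_0)$ this $\zeta$ secures $W_{\gamma,\rho}-3\delta-\delta/\alpha$ against every $Q\in\mathcal E$, and hence against every mixture. Letting $\delta\to0$ gives $V_{\gamma,\rho_0}\ge W_{\gamma,\rho}$.

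**Part (b).** There are $\delta>0$ and $Q_1,Q_2,\ldots\in\mathcal E$ at pairwise distances at least $2\delta$. Suppose that $\tau=1+\gamma-2\rho<\delta$.

The *empirical process* of a word is the law of its periodic repetition, started at a uniformly chosen position. Fix a metric for the weak-$*$ topology. By the ergodic theorem, for each $k$ there are numbers $\eta_{k,m}\to0$ such that the empirical process of $s_m$ is within $\eta_{k,m}$ of $Q_k$ with $Q_k$-probability tending to one. Let $C_{k,m}$ consist of the words of length $m$ with this property. Then condition (i) of Lemma A1 holds for an honest tester. For condition (ii), with $L=1$, it suffices to show that if $k\ne k'$, then $G_{k,m}$ and $G_{k',m}$ are disjoint for all large $m$.

Suppose not. For infinitely many $m$, words $w\in C_{k,m}$ and $w'\in C_{k',m}$ are available at the same path. The sets of periods used to match them overlap in at least $2\lfloor\rho m\rfloor-\lfloor\gamma m\rfloor$ places. Hence $\operatorname{lcs}(w,w')\ge(1-\tau)m-2$.

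Write $w$ above $w'$, pairing the letters of a longest common subsequence and placing every other letter against a blank. The result has between $m$ and $2m$ symbols, of which at most $2\tau m+4$ contain a blank. Its empirical process $\mu_m$ aligns the empirical processes of $w$ and $w'$ at cost at most $2\tau+4/m$.

Let $\mu$ be a weak-$*$ limit of a subsequence of the $\mu_m$. It is stationary and has cost at most $2\tau$. The event that the upper row starts with a color is open and closed, and has probability at least $1/2$ under each $\mu_m$. So the laws conditional on this event converge too. By Poincaré recurrence, on this event the upper row $\mu$-almost surely has infinitely many nonblank entries. Deletion of blanks is continuous at all such sequences. By the continuous mapping theorem, the upper row has conditional law $Q_k$. Likewise, the lower row has conditional law $Q_{k'}$. Thus $e(Q_k,Q_{k'})\le2\tau<2\delta$, a contradiction. ∎

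### F. *Proof of Proposition 4*

**Part (a).** Fix $\delta\in(0,1)$. As $p$ ranges over $\Delta(S)$, the open sets $\{q:(1-\delta)q_c<p_c\text{ for all }c\}$ cover $\Delta(S)$, so finitely many of them do. For $q$ in the set of $p$, draw symbols independently, choosing $(c,c)$ with probability $(1-\delta)q_c$ and $(c,*)$ with probability $p_c-(1-\delta)q_c$. This aligns the i.i.d. processes with marginals $p$ and $q$ at cost $\delta$. The i.i.d. family is therefore totally bounded, and Proposition 3 settles the case $\rho<1$.

Now let $\rho=1$ and $1\le\gamma_0<\gamma$. Repeat the proof of Proposition 3(a) with these alignments and with $\alpha=(\gamma-\gamma_0)/\gamma$. Blanks occur only in the lower row. On the event (A5), at least $\lfloor\gamma_0m\rfloor$ of the first $\lfloor\gamma m\rfloor$ symbols have no blank. So $s_{\lfloor\gamma_0m\rfloor}$ is a subsequence of $s'_{\lfloor\gamma m\rfloor}$ for every $m$, and $A_{\gamma_0,1}(s)\subseteq A_{\gamma,1}(s')$. The rest of that proof gives $V_{\gamma_0,1}\ge W_{\gamma,1}$.

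**Part (b).** The proof of Proposition 1(a) requires only that $\Theta$ contain the Markov chains $Q_k$. For $\gamma\ge n$, apply Lemma A3 to the stationary chain that cycles through the colors. ∎

To obtain Propositions 3 and 4 for running records, note that this format restricts a doctoring tester and leaves an honest one unaffected. So $M^r\ge M$, which gives the positive statements. The negative statements rest on Lemma A3 and on inclusions between sets of available words. These imply the same inclusions between sets of running records.

### G. *Proof of Proposition 5*

Since $\gamma<n$, we can choose strictly positive $p^1,p^2,\ldots\in\Delta(S)$ that satisfy $\sum_c(p^k_c)^2<1/\gamma$ and have pairwise disjoint open neighborhoods $O_k$. Let
$$\Phi_k(q)=\sum_c(p^k_c)^2/q_c ,$$
with value $\infty$ on the boundary of $\Delta(S)$. By the Cauchy–Schwarz inequality, $\Phi_k\ge1$, with equality only at $p^k$. By compactness, there is $\theta_k\in(0,1)$ such that $\theta_k\Phi_k>1$ outside $O_k$.

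Consider the pattern that lists the colors in order, repeating color $c$ exactly $\lfloor\theta_k\gamma(p_c^k)^2m\rfloor$ times. Its length is less than $m$. Let $C_{k,m}$ consist of the words of length $m$ that contain it as a subsequence. Some member of $C_{k,m}$ belongs to $A_{\gamma,1}(s)$ if and only if the pattern is a subsequence of $s_{\lfloor\gamma m\rfloor}$, because Alice can fill out the exhibit with other observations.

Under the i.i.d. process with marginal $q$, the time needed to collect the pattern is a sum of independent geometric waiting times. Divided by $m$, it converges in probability to $\gamma\theta_k\Phi_k(q)$. So the probability of $G_{k,m}$ tends to one at $q=p^k$, and to zero for $q\notin O_k$.

If $P$ is exchangeable with mixing measure $\nu$, dominated convergence gives $\limsup_mP(G_{k,m})\le\nu(O_k)$. Apply Lemma A1 with $A=A'=A_{\gamma,1}$, with $Q_k$ the i.i.d. process with marginal $p^k$, and with $L=1$. ∎
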